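# Duality and convergence for Lambertian shape from shading: a Hahn–Banach proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm of Ennaji, Igbida and Nguyen for shape from shading rests on a duality formula and on the convergence of a finite difference scheme. We give elementary proofs of both on a bounded Lipschitz domain. The duality holds for compatible boundary data and any continuous Hamiltonian whose zero sublevel sets are compact, convex and contain the origin. We obtain it from one application of the Hahn–Banach extension theorem. Convergence is proved, as in the original, for a continuous non-degenerate metric and zero boundary data: the potentials converge uniformly, and the flows converge weakly* along subsequences.

**Mathematics Subject Classification.** 49L25, 49N15, 49Q22, 65K10.

**Keywords and phrases.** Hamilton–Jacobi equation, shape from shading, minimal flow, Hahn–Banach theorem, finite differences.

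## 1. Introduction

In Shape from Shading one looks for a surface, the graph of a function $u$ over a domain $\Omega$, of which only a greylevel image $\mathrm I$ is known [11]. A Lambertian surface that is lit and viewed from above satisfies $|\nabla u|=\sqrt{\mathrm I^{-2}-1}$. With a boundary condition, this is a Hamilton–Jacobi (HJ) problem

$$H(x,\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,$$

usually understood in the viscosity sense (*cf.* [12, 15]). The equation degenerates where $\mathrm I=1$, so uniqueness may fail, and one selects the maximal subsolution.

Ennaji, Igbida and Nguyen [7] described this subsolution by a maximization problem (M) with a gradient constraint. In [10] they compute it with the Chambolle–Pock algorithm [5], and they prove two results to justify the method:

- **Duality** ([10], Thm. 2.3). Problem (M) has the same value as a minimal flow problem (OF) of Beckmann type [3], posed in $L^2$. The metric associated with $H$ may degenerate, and $g$ is any compatible datum.
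- **Convergence** ([10], Prop. 3.2). For a continuous non-degenerate metric and $g=0$, the discrete primal and dual solutions converge to solutions of the continuous problems, the dual ones along subsequences.

The duality is obtained in [10] by perturbation. One introduces a value function on $L^2(\Omega)^N$, checks that it is convex and lower semicontinuous, computes its conjugate, and applies the biconjugation theorem. Variants with divergence-measure fields or boundary measures appear in [7, 9], and a non-degenerate measure-valued version is reached in [8] through $p$-Laplace problems as $p\to\infty$. For related problems, the usual tool is Fenchel's duality theorem (see *e.g.* [2, 4, 13]).

In this paper we start from the flows. Once a subsolution is subtracted, the cost of a flow is nonnegative and sublinear. Problem (OF) then asks for the distance, measured by this cost, from the field $-x/N$ to the divergence-free fields. A linear form realizing this distance is the gradient of the correction that turns the subsolution into the maximizer. This gives the duality and the existence of the maximizer together, with no value function, conjugate, weak compactness or approximation. The distance formula itself is classical (see [14], Sect. 5.8, and [6] for asymmetric norms), and we include its short proof. Viewing a transport cost as a quotient norm is also familiar on graphs (see *e.g.* [16]).

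For the convergence we keep the plan of [10], which is to extract limits and compare their values. The distance formula replaces the discrete Fenchel calculus, and a family of linear inequalities replaces Reshetnyak's lower semicontinuity theorem ([1], Thm. 2.38). We also write out steps left implicit in [10]: the admissibility of the two limits, and the lower bound on the cost of measure-valued flows. This part therefore uses fewer tools than the original, although it is not shorter on the page. No result of [7–10] is used in our proofs.

Section 2 treats the duality and Section 3 the discretization. Section 4 shows that the convergence theorem needs both the continuity of the metric and the passage to subsequences.

## 2. Duality in the continuous setting

### Notations

We work in a bounded Lipschitz domain $\Omega\subset\mathbb R^N$. Any two points $x,y\in\overline\Omega$ are joined in $\overline\Omega$ by a curve of length at most $C_\Omega|x-y|$, and functions with bounded weak gradient are Lipschitz on $\overline\Omega$. If $\phi\in L^2(\Omega)^N$ and $\operatorname{div}\phi\in L^2(\Omega)$, the normal trace $\phi\cdot\nu$ is defined by Green's formula

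$$\langle v,\phi\cdot\nu\rangle_{H^{1/2},H^{-1/2}}=\int_\Omega\phi\cdot\nabla v\,dx+\int_\Omega v\operatorname{div}\phi\,dx,\qquad v\in H^1(\Omega).\tag{2.1}$$

We write $\mathcal D(\Omega)$ for the test functions and $\mathcal M_b(\overline\Omega)^N$ for the finite vector measures on $\overline\Omega$.

A real function $P$ on a real vector space is *sublinear* if it is subadditive and positively homogeneous. The Hahn–Banach theorem says that a linear form defined on a subspace, and bounded above by $P$ there, has a linear extension bounded above by $P$ everywhere.

### 2.1. The metric of the HJ equation

Let $H:\overline\Omega\times\mathbb R^N\to\mathbb R$ be continuous and put $Z(x)=\{p:H(x,p)\le0\}$. As in [10], we assume throughout that for every $x\in\overline\Omega$:

- (H1) $Z(x)$ is compact;
- (H2) $Z(x)$ is convex;
- (H3) $0\in Z(x)$.

The support function, its polar and the intrinsic quasi-distance are

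$$\sigma(x,q)=\max_{p\in Z(x)}p\cdot q,\qquad \sigma^*(x,p)=\sup_{\sigma(x,q)\le1}p\cdot q,\qquad d_\sigma(x,y)=\inf_\gamma\int_0^1\sigma(\gamma,\dot\gamma)\,dt,$$

where $\gamma$ runs over the Lipschitz curves from $x$ to $y$ in $\overline\Omega$. We have

$$\sigma^*(x,p)\le1\iff p\cdot q\le\sigma(x,q)\ \text{ for all }q\in\mathbb R^N.\tag{2.2}$$

For the direct implication, test with $q/(\sigma(x,q)+\varepsilon)$ and let $\varepsilon\to0$. The converse is immediate. Since $\sigma(x,\cdot)$ is continuous, rational $q$ suffice in (2.2).

A continuous function $g:\partial\Omega\to\mathbb R$ is *compatible* if $g(x)-g(y)\le d_\sigma(y,x)$ for all $x,y\in\partial\Omega$. The admissible set is

$$K_g=\{v\in W^{1,\infty}(\Omega):\ \sigma^*(x,\nabla v)\le1\text{ a.e.},\ v=g\text{ on }\partial\Omega\}.$$

The following standard facts ensure that the two problems make sense. The function $w$ in the proof is the usual Hopf–Lax solution (*cf.* [12]).

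**Lemma 2.1.** *The function $\sigma$ is upper semicontinuous, and $0\le\sigma(x,q)\le R|q|$ for some $R>0$. If $g$ is compatible, then $K_g\ne\emptyset$.*

*Proof.* Suppose that $p_n\in Z(x_n)$ and $|p_n|\to\infty$. We may assume that $x_n\to x$ and $p_n/|p_n|\to e$. For each $t\ge0$, (H2) and (H3) give $tp_n/|p_n|\in Z(x_n)$ for large $n$. Hence $te\in Z(x)$ for all $t\ge0$, contrary to (H1). The closed set $\{H\le0\}$ is therefore compact, which gives the first assertion.

Put $w(x)=\inf_{y\in\partial\Omega}\{g(y)+d_\sigma(y,x)\}$. Compatibility gives $w=g$ on $\partial\Omega$. The triangle inequality gives $w(x')-w(x)\le d_\sigma(x,x')\le C_\Omega R|x-x'|$. So $w$ is Lipschitz, and at each point of differentiability

$$\nabla w(x)\cdot q\le\limsup_{t\downarrow0}\frac1t\int_0^t\sigma(x+sq,q)\,ds\le\sigma(x,q).$$

By (2.2), $w\in K_g$. □

### 2.2. A distance formula and duality

**Lemma 2.2.** *Let $E$ be a real Hilbert space, $V$ a closed subspace and $a\in E$. Let $S$ be sublinear on $E$, with $0\le S\le C\|\cdot\|$. Then*

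$$\max\{\langle p,a\rangle:\ p\in V,\ \langle p,\cdot\rangle\le S\}=\inf\{S(\phi):\ \phi\in a+V^\perp\}.\tag{2.3}$$

*Proof.* For $p$ and $\phi$ as in (2.3), we have $\langle p,a\rangle=\langle p,\phi\rangle\le S(\phi)$.

Conversely, the function $P(\phi)=\inf_{\eta\in V^\perp}S(\phi+\eta)$ is sublinear, satisfies $0\le P\le S$, and vanishes on $V^\perp$. Since $P\ge0$, the form $ta\mapsto tP(a)$ lies below $P$ on $\mathbb Ra$. Extend it to a linear form $L\le P$ on $E$. Then $|L|\le C\|\cdot\|$, so $L=\langle p,\cdot\rangle$ for some $p\in E$. As $L\le0$ on the subspace $V^\perp$, it vanishes there, so $p\in V$. Thus $p$ is admissible, and $\langle p,a\rangle=P(a)$ is the right-hand side of (2.3). □

**Theorem 2.3** ([10], Thm. 2.3). *Assume (H1)–(H3) and let $g$ be compatible. Then*

$$(\mathrm M):=\max_{v\in K_g}\int_\Omega v\,dx=\inf_{\substack{\phi\in L^2(\Omega)^N\\-\operatorname{div}\phi=1\text{ in }\mathcal D'(\Omega)}}\left\{\int_\Omega\sigma(x,\phi)\,dx-\langle g,\phi\cdot\nu\rangle_{H^{1/2},H^{-1/2}}\right\}=:(\mathrm{OF}).$$

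*The maximizer is unique and is the greatest element of $K_g$.*

*Proof.* Fix $w\in K_g$ and apply Lemma 2.2 with

$$E=L^2(\Omega)^N,\quad V=\nabla H^1_0(\Omega),\quad a(x)=-\frac xN,\quad S(\phi)=\int_\Omega\big(\sigma(x,\phi)-\nabla w\cdot\phi\big)\,dx.$$

The space $V$ is closed by Poincaré's inequality. The integrand of $S$ lies between $0$ and $2R|\phi|$ by (2.2).

For $\xi\in H_0^1(\Omega)$, the condition $\langle\nabla\xi,\cdot\rangle\le S$ reads $\int_\Omega\nabla(w+\xi)\cdot\phi\le\int_\Omega\sigma(x,\phi)$ for all $\phi$. Taking $\phi=q\mathbf 1_A$ with $A$ measurable and using (2.2), we see that this is equivalent to $w+\xi\in K_g$. Also $\langle\nabla\xi,a\rangle=\int_\Omega\xi$, because $-\operatorname{div}a=1$. So the left-hand side of (2.3) is $(\mathrm M)-\int_\Omega w$, and the maximum is attained.

The space $V^\perp$ consists of the divergence-free fields, so $\phi\in a+V^\perp$ means $-\operatorname{div}\phi=1$. For such $\phi$, (2.1) gives $\int_\Omega\nabla w\cdot\phi=\langle g,\phi\cdot\nu\rangle+\int_\Omega w$. So the right-hand side of (2.3) is $(\mathrm{OF})-\int_\Omega w$, which proves the formula.

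Finally, let $u$ be a maximizer and $v\in K_g$. Then $\max(u,v)\in K_g$, so its integral is at most that of $u$. Hence $v\le u$. □

**Remark 2.4.** The same proof gives the duality for the objective $\int_\Omega\rho v$ and the constraint $-\operatorname{div}\phi=\rho$, where $\rho\in L^2(\Omega)$ (*cf.* [10], Rem. 2.4). One takes $a=\nabla y$, where $y\in H^1_0(\Omega)$ solves $-\Delta y=\rho$.

## 3. Discretization

In this section $g=0$ and $\sigma$ is a non-degenerate Finsler metric in the sense of [10]. That is,

- (H4) $\sigma$ is continuous, and $H(x,0)<0$ for all $x\in\overline\Omega$.

The sets $Z(x)$ then contain a common ball about the origin, so $\sigma(x,q)\ge r|q|$ for some $r>0$. It follows that $\sigma^*(x,p)=\max_{|q|=1}p\cdot q/\sigma(x,q)$ is continuous and that

$$p\cdot q\le\sigma^*(x,p)\,\sigma(x,q).\tag{3.1}$$

We fix a nondecreasing modulus of continuity $\omega$ with $|\sigma(x,q)-\sigma(y,q)|\le\omega(|x-y|)\,|q|$.

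### 3.1. The grid and the operators

Let $G_h$ be the set of nodes $z\in h\mathbb Z^N$ such that $z\in\overline\Omega$, or $z+he_k\in\Omega$ for some $k$. For $z\in G_h$, let $x_z$ be a point of $\overline\Omega$ nearest to $z$, so that $|x_z-z|\le h$.

Let $X_h$ be the space of real functions on $h\mathbb Z^N$ vanishing outside $\Omega$, and $Y_h$ the space of vector fields on $h\mathbb Z^N$ vanishing outside $G_h$. Put $\langle f,f'\rangle_h=h^N\sum_zf(z)\cdot f'(z)$ and

$$(\nabla_hv)^k(z)=\frac{v(z+he_k)-v(z)}h,\qquad\operatorname{div}_h\phi(z)=\sum_{k=1}^N\frac{\phi^k(z)-\phi^k(z-he_k)}h.$$

Then $\nabla_h$ maps $X_h$ into $Y_h$, and $\langle\nabla_hv,\phi\rangle_h=-\langle v,\operatorname{div}_h\phi\rangle_h$.

### 3.2. The discrete problems

We consider

$$(\mathrm M)_d:\quad\max\{\langle v,1\rangle_h:\ v\in X_h,\ \sigma^*(x_z,\nabla_hv(z))\le1\text{ for }z\in G_h\},$$

$$(\mathrm{OF})_d:\quad\min\Big\{S_h(\phi):=h^N\sum_{z\in G_h}\sigma(x_z,\phi(z)):\ \phi\in Y_h,\ -\operatorname{div}_h\phi=1\text{ at the nodes in }\Omega\Big\}.$$

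For the unit square and $h=1/n$, the set $G_h$ is the grid of the closed square and $x_z=z$. Up to the sign of the objectives, these are then problems (3.3) and (3.8) of [10], with Dirichlet nodes on the four sides.

Apply Lemma 2.2 with $E=Y_h$, $V=\nabla_hX_h$, $S=S_h$, and $a(z)=-z/N$ on $G_h$. Since $-\operatorname{div}_ha=1$ at the nodes in $\Omega$, the two sides of (2.3) are $(\mathrm M)_d$ and $(\mathrm{OF})_d$. The infimum is attained because $S_h$ is coercive. So both problems have solutions, and any solutions $u_h,\phi_h$ satisfy

$$\langle u_h,1\rangle_h=S_h(\phi_h).\tag{3.2}$$

### 3.3. Convergence of the scheme

Let $\tilde u_h$ be the multilinear interpolant of $u_h$. For $N=2$ one may equally use the interpolant of [10], which is affine on the two halves of each square. In both cases each partial derivative of $\tilde u_h$ is bounded by $\max|\nabla_hu_h|\le R$.

For the flow we put $\tilde\phi_h=h^N\sum_z\phi_h(z)\,m_z^h$, where the $m^h_z$ are any nonnegative measures on $\overline\Omega$ such that

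$$\max_{z\in G_h}\Big|\int\zeta\,dm^h_z-\zeta(x_z)\Big|\to0\quad\text{as }h\to0,\ \text{ for each }\zeta\in C(\overline\Omega).\tag{3.3}$$

This covers Dirac masses and piecewise constant interpolation.

No formula for $\tilde\phi_h$ is given in [10], which asks for an $L^2$ interpolant of cost $S_h(\phi_h)$. On the square, such an interpolant is obtained by taking on the cell $z+[0,h]^2$ the positive multiple of $\phi_h(z)$ whose cost is $h^2\sigma(z,\phi_h(z))$. The factor is $1+O(\omega(2h))$, so (3.3) covers this choice too. The nodes on the top and right sides need no cell: the values of $\phi_h$ there enter no constraint, and so they vanish by optimality.

For $\psi\in\mathcal M_b(\overline\Omega)^N$, define

$$J(\psi)=\int_\Omega\sigma\Big(x,\frac{d\psi}{d|\psi|}\Big)\,d|\psi|.$$

A standard truncation and smoothing shows that measures cannot lower the dual value.

**Lemma 3.1.** *Assume (H1)–(H4). If $v\in K_0$ and $\psi\in\mathcal M_b(\overline\Omega)^N$ satisfies $-\operatorname{div}\psi=1$ in $\mathcal D'(\Omega)$, then $\int_\Omega v\,dx\le J(\psi)$.*

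*Proof.* Extended by zero, $v$ is $R$-Lipschitz on $\mathbb R^N$. Let $v_\varepsilon$ be the convolution of $(v-2R\varepsilon)^+$ with a standard mollifier of radius $\varepsilon$. Then $v_\varepsilon\in\mathcal D(\Omega)$ and $v_\varepsilon\ge v-3R\varepsilon$. The gradient of $(v-2R\varepsilon)^+$ is a.e. either $\nabla v$ or $0$. So (2.2) gives $\nabla v_\varepsilon(x)\cdot q\le\sigma(x,q)+\omega(\varepsilon)|q|$ for all $x\in\Omega$ and all $q$. Hence

$$\int_\Omega v\,dx-3R\varepsilon|\Omega|\le\int_\Omega v_\varepsilon\,dx=\int_\Omega\nabla v_\varepsilon\cdot d\psi\le J(\psi)+\omega(\varepsilon)\,|\psi|(\Omega).$$

Let $\varepsilon\to0$. □

**Theorem 3.2** (Convergence of discretization; [10], Prop. 3.2). *Assume (H1)–(H4) and $g=0$. Let $u_h$ and $\phi_h$ solve $(\mathrm M)_d$ and $(\mathrm{OF})_d$. As $h\to0$, the functions $\tilde u_h$ converge uniformly on $\overline\Omega$ to the solution $u$ of* (M). *Every sequence $h\to0$ has a subsequence along which $\tilde\phi_h$ converges weakly\* in $\mathcal M_b(\overline\Omega)^N$. Every such limit $\phi$ satisfies $-\operatorname{div}\phi=1$ in $\mathcal D'(\Omega)$, and*

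$$(\mathrm{OF})=\min_{\substack{\psi\in\mathcal M_b(\overline\Omega)^N\\-\operatorname{div}\psi=1\text{ in }\mathcal D'(\Omega)}}J(\psi)=J(\phi)=\int_\Omega u\,dx=(\mathrm M).$$

*Proof.* Fix a sequence $h\to0$. The functions $\tilde u_h$ are equi-Lipschitz on $\mathbb R^N$ and vanish at distance more than $\sqrt N h$ from $\Omega$. Along a subsequence they converge uniformly to a Lipschitz function $\bar u$. This function vanishes outside $\overline\Omega$, hence also on $\partial\Omega$. Put

$$\Phi_h=h^N\sum_{z\in G_h}\phi_h(z)\,\delta_{x_z},\qquad\mu_h=h^N\sum_{z\in G_h}\sigma(x_z,\phi_h(z))\,\delta_{x_z}.$$

By (3.2),

$$r\,h^N\sum_z|\phi_h(z)|\le\mu_h(\overline\Omega)=\langle u_h,1\rangle_h\longrightarrow\int_\Omega\bar u\,dx.$$

Along a further subsequence, $\Phi_h\rightharpoonup\phi$ and $\mu_h\rightharpoonup\mu$ weakly*, with $\mu(\overline\Omega)=\int_\Omega\bar u$. By (3.3), also $\tilde\phi_h\rightharpoonup\phi$. We now pass to the limit in three linear relations.

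*The potential.* For $0\le\zeta\in\mathcal D(\Omega)$ and $q\in\mathbb R^N$, (2.2) gives

$$-\langle u_h,\operatorname{div}_h(\zeta q)\rangle_h=\langle\nabla_hu_h,\zeta q\rangle_h\le h^N\sum_{z\in\Omega\cap h\mathbb Z^N}\zeta(z)\,\sigma(z,q).$$

In the limit, $\int_\Omega\zeta\,q\cdot\nabla\bar u=-\int_\Omega\bar u\,q\cdot\nabla\zeta\le\int_\Omega\zeta\,\sigma(x,q)$. Hence $\bar u\in K_0$.

*The flow.* For $\zeta\in\mathcal D(\Omega)$ we have $\langle\phi_h,\nabla_h\zeta\rangle_h=\langle\zeta,1\rangle_h$, and $\nabla_h\zeta(z)=\nabla\zeta(x_z)+O(h)$ uniformly in $z$. In the limit, $\int\nabla\zeta\cdot d\phi=\int_\Omega\zeta$. Hence $-\operatorname{div}\phi=1$.

*The cost.* For $p\in\mathbb R^N$, (3.1) gives the inequality of measures $p\cdot\Phi_h\le\sigma^*(\cdot,p)\,\mu_h$. Since $\sigma^*$ is continuous, the limits satisfy $p\cdot\phi\le\sigma^*(\cdot,p)\,\mu$. Taking $p=\pm e_k$ shows that $\phi=\theta\mu$ for some density $\theta$. For $\mu$-a.e. $x$ we then have $p\cdot\theta(x)\le\sigma^*(x,p)$ for all rational $p$, hence for all $p$. Maximizing over $p\in Z(x)$, where $\sigma^*(x,p)\le1$, gives $\sigma(x,\theta(x))\le1$. By homogeneity,

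$$J(\phi)=\int_\Omega\sigma(x,\theta)\,d\mu\le\mu(\overline\Omega)=\int_\Omega\bar u\,dx.$$

Together with Lemma 3.1, these three facts give

$$(\mathrm M)\le\inf_{-\operatorname{div}\psi=1}J(\psi)\le J(\phi)\le\int_\Omega\bar u\,dx\le(\mathrm M).$$

So equality holds throughout. By Theorem 2.3, the common value is (OF) and $\bar u=u$. The initial sequence was arbitrary, so the whole family $\tilde u_h$ converges to $u$, and the conclusion holds for every weak* limit of $\tilde\phi_h$. □

## 4. Comments on the assumptions

The wording of Theorem 3.2 differs from that of [10] in two places. First, continuity of $\sigma$ is part of the definition of a Finsler metric in [10], where it is presented as a consequence of (H1)–(H3), whereas we list it as an assumption. Second, subsequences appear in the proof in [10] but not in its statement. The following examples show that both clarifications are needed. In both, $\Omega=(0,1)^2$, $h=1/n$ and $d=\operatorname{dist}(\cdot,\mathbb R^2\setminus\Omega)$.

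**Remark 4.1** (Continuity of the metric). Let $A\subset(0,1/4)$ be a compact set of irrational numbers with positive measure. Put $F=A\times[0,1]$ and

$$H(x,p)=\min(|p|-1,0)+\operatorname{dist}(x,F)\,(|p|-1)^++(|p|-2)^+.$$

Then $H$ is continuous and $H(x,0)=-1$. The set $Z(x)$ is the closed ball of radius $2$ for $x\in F$, and of radius $1$ otherwise. So (H1)–(H3) hold, but $\sigma$ is discontinuous.

The grids miss $F$, so the discrete problems are those of the Euclidean norm, and $\tilde u_h\to d$ by Theorem 3.2. However, the function

$$\min\{x_1+|A\cap[0,x_1]|,\ 1-x_1,\ x_2,\ 1-x_2\}$$

belongs to $K_0$ and exceeds $d$ at $(1/4,1/2)$. Thus $d$ does not solve (M). Theorem 2.3 still applies to this Hamiltonian.

**Remark 4.2** (Subsequences). Let $B$ be the open ball of radius $1/16$ about $(1/4,1/2)$. Choose a continuous function $0\le b\le1$, equal to $1$ on $B$, with compact support in the triangle $\{0<x_1<\min(x_2,1-x_2)\}$. The Hamiltonian

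$$H(x,p)=\max\{|p_1|,\ |p_2|,\ p_1+b(x)|p_2|\}-1$$

satisfies (H1)–(H4). We have $\sigma(x,q)\le|q_1|+|q_2|$ everywhere, and $\sigma(x,q)=q_1$ if $x\in B$ and $|q_2|\le q_1$. For small $h$, the function $d$ is admissible in $(\mathrm M)_d$, since the components of $\nabla_hd$ lie in $[-1,1]$ and $\nabla_hd=e_1$ on the support of $b$.

Regard $\phi^k(y)$ as a flow on the edge from $y$ to $y+he_k$. To each interior node, send a flow of size $h$ along a straight path from a nearest boundary node. The sum $\phi_h$ of these flows is admissible and satisfies $S_h(\phi_h)\le\langle d,1\rangle_h$, so it is optimal. On $B$, for small $h$, we have $\phi_h^1\ge1/8-h$ and $\phi_h^2=0$.

Now take $0\ne\zeta\in\mathcal D(B)$ with $|\nabla\zeta|\le1/20$. Put $\eta_h=(D_2^-\zeta,-D_1^-\zeta)$, where $D_k^-$ is the backward difference quotient. Then $\operatorname{div}_h\eta_h=0$, and for small $h$

$$S_h(\phi_h+\eta_h)-S_h(\phi_h)=h^2\sum_zD_2^-\zeta(z)=0.$$

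So $\phi_h+\eta_h$ is optimal too. The interpolants of $\eta_h$ tend to $(\partial_2\zeta,-\partial_1\zeta)\ne0$. Hence either one of these two families of optimal flows fails to converge, or alternating between them gives a family that does not converge.
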